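# Nonparametric Network Autoregression without Contraction: Small-Noise Stability Boundaries and Crisis Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a network autoregression whose network and momentum functions damp small deviations from a steady state but may amplify large ones. Existing theory requires their Lipschitz constants to satisfy $\kappa_1+\kappa_2<1$. We show that, on any directed network with finite out-degrees, a stationary and near-epoch dependent solution exists if the errors are small in $L^p$ and $\kappa_1\rho_p+\kappa_2<1$. Here $\rho_p\le1$ measures how quickly the network disperses a shock. The condition is sharp when both functions have upper linear asymptotes with slopes $\kappa_1,\kappa_2$ and the network function is bounded below. If the inequality is reversed, suitable Student errors then destroy uniform moment bounds on every network, and errors with $p$ degrees of freedom rule out stationarity on vertex-transitive networks. We also determine the time to a crisis on a large finite network. For convex nondecreasing functions, small Gaussian errors with variance $\sigma^2$, and networks that disperse shocks for order $\log\log N$ periods, its logarithm is approximately $\mathcal V/(2\sigma^2)$. Here $\mathcal V$ is the least sum of squared shocks that causes a crisis. The noise level required for a given relative accuracy does not depend on the network size $N$.

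**Keywords:** *Network autoregression, Stationarity, Heavy tails, Metastability, Systemic risk.*

**JEL Classification:** C14, C32, C62

## 1 Introduction

Network time series models describe how a shock to one firm, region or individual spreads to others. A main reason for making them nonlinear is that transmission can be weak in ordinary times and strong under stress. This raises two questions. When can a network contain a mechanism that amplifies large shocks? If it cannot do so forever, how long does the calm last? We study both questions in the nonparametric network autoregression (NAR) of Yang, Song and Yu (n.d.), which extends the linear model of Zhu et al. (2017).

In that model, a node responds to the lagged outcomes of its neighbors through a network function $f_1$, and to its own lag through a momentum function $f_2$. Stationarity and near-epoch dependence (NED) are derived from the condition $\kappa_1+\kappa_2<1$ on the two Lipschitz constants. This condition involves neither the network nor the error distribution.

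Volatility spillovers, the motivating example of Yang, Song and Yu, show what the condition leaves out. Suppose that an institution transmits only the part of its volatility above a threshold, and transmits it more than one for one. Then $\kappa_1+\kappa_2>1$, and a large common shock grows without bound. An idiosyncratic shock, however, is also diluted at each step and may fall back below the threshold. The outcome depends on how these two forces compare while new shocks keep arriving at every node.

Related stability results also rest on contraction. Armillotta and Fokianos (2023) use the same network-free condition for parametric nonlinear models. Debaly and Truquet (2021) and Bykhovskaya and Meddahi (2026) restrict the spectral radius of a matrix of Lipschitz constants, which equals $\kappa_1+\kappa_2$ on a finite row-normalized network. Fraiman et al. (2020) use a moment contraction on directed random graphs. We know of no counterpart for this model of the exact GARCH stationarity condition of Nelson (1990).

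The closest ideas come from probability. Toom (1980) characterized stability under small noise for monotone binary systems on lattices, and Balogh et al. (2006) showed that nonamenability can stop bootstrap percolation. Sums of powers of the weights govern recursions on trees (Durrett and Liggett, 1983), where threshold recursions have also been studied (Derrida and Retaux, 2014). The tree arguments use independence between branches. Exit times in fixed dimension are described by Freidlin–Wentzell theory (Kifer, 1990). For large systems, results are available for gradient dynamics on a ring (Barret et al., 2010), mean-field models (Löcherbach and Monmarché, 2020), and reversible binary dynamics with vanishing noise (Montanari and Saberi, 2010). Acemoglu et al. (2015) study shock size and network structure in a static model.

Our first result replaces the contraction condition by
$$\kappa_1\rho_p+\kappa_2<1,$$
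where $\rho_p$ is the decay rate of the $\ell^p$ norms of the rows of the powers of the weight matrix. The usual condition is the case $p=1$. On any directed network, the new condition gives a stationary NED solution near a locally stable steady state when the errors are small in $L^p$. Under an amplification condition on the upper tails of $f_1$ and $f_2$, it is necessary, apart from equality, for uniform moment bounds over such errors. On vertex-transitive networks with Student or Gaussian errors, it is then also the boundary for stationarity itself, with $p$ equal to the tail index. For convex functions, we give a further result for errors that are not small.

The new stability region is larger only on infinite networks. Our second main result describes finite ones. For convex nondecreasing functions, small Gaussian errors and large networks that disperse shocks over a short horizon, we obtain the logarithm of the time to a crisis, with its leading constant and uniformly in the network size. No symmetry, reversibility or degree bound is needed. On undirected networks with comparable degrees, the exponent is controlled by the size of the smallest groups that amplify their own shocks.

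Both results rest on one inequality, which bounds the fluctuations of a convex system by the rise in its mean when the errors are slightly enlarged. This device is related to sprinkling in percolation theory. Dispersion makes the enlargements summable over lags, so the inequality can be iterated without independence between neighbors.

Section 2 introduces the model and the dispersion rate. Section 3 gives the stability boundary, Section 4 treats crisis times, and Section 5 concludes. All proofs are in the appendices.

**Notation.** We write $\|X\|_p$ for the $L^p$ norm of a random variable and $|h|_2$ for the Euclidean norm of an array. Inequalities, absolute values and positive parts $x_+$ are taken entrywise. A scalar added to an array is added to each entry, and $\mathbf 1$ is an array of ones. For a matrix $M$, let $[M]_p=\sup_i(\sum_j|m_{ij}|^p)^{1/p}$ and $[M]_\infty=\sup_{i,j}|m_{ij}|$. Its principal submatrix on a finite set $S$ is $M_S$, with spectral radius $\operatorname{spr}(M_S)$. The constant $C$ may change from line to line.

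## 2 Model and dispersion rate

### 2.1 Model and local stability

The set of nodes is finite or countable. Let $(a_{ij})$ be a binary adjacency matrix with out-degrees $1\le n_i<\infty$, and let $W$ have entries $w_{ij}=a_{ij}/n_i$. The model is
$$Y_{it}=\sum_jw_{ij}f_1(Y_{j,t-1})+f_2(Y_{i,t-1})+Z_i^\top\gamma+\epsilon_{it},\tag{1}$$
with nonrandom covariates $Z_i$. A *stationary solution* is a solution for $t\in\mathbb Z$ that is strictly stationary jointly with the errors.

**Assumption 1.** *The errors are i.i.d. over $(i,t)$, with $\mathbb E|\epsilon_{it}|<\infty$.*

We write $\sigma_p=\|\epsilon_{it}\|_p$.

**Assumption 2.** *(i) Each $f_\ell$ is $\kappa_\ell$-Lipschitz, where $\kappa_1>0$ and $0\le\kappa_2<1$. (ii) With the errors set to zero, (1) has a bounded steady state $y^*=(y_i^*)$. There are $c>0$ and $0\le\lambda_\ell\le\kappa_\ell$, with $\lambda_1+\lambda_2<1$, such that $f_\ell$ is $\lambda_\ell$-Lipschitz on every interval $[y_i^*-c,y_i^*+c]$.*

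Contraction is thus required only near the steady state. Put $\kappa=\kappa_1+\kappa_2$, $\lambda=\lambda_1+\lambda_2$ and $G=\kappa_1W+\kappa_2I$. The next assumption is used only for necessity.

**Assumption 3.** *For some $b<\infty$ and all $y$, $f_1(y)\ge\kappa_1y_+-b$ and $f_2(y)\ge\kappa_2y-b$.*

Given Assumption 2, this says that $f_1$ is bounded below and that each $f_\ell$ has a linear asymptote of slope $\kappa_\ell$ at $+\infty$. Both assumptions hold, with $y^*=0$, for the threshold model
$$f_1(y)=\kappa_1(y-c)_+,\qquad f_2(y)=\kappa_2y,\qquad\gamma=0.\tag{2}$$

### 2.2 Dispersion rate

For $p\in[1,\infty]$, define
$$\rho_p=\limsup_{k\to\infty}\,[W^k]_p^{1/k}.$$
Row $i$ of $W^k$ is the distribution of a random walk started at $i$. Up to normalization, $-\log\rho_p$ is therefore a Rényi entropy rate, as studied on groups by Golubeva et al. (2024).

We have $\rho_1=1$, and $\rho_p$ is nonincreasing and continuous on $(1,\infty]$ (Lemma 1). A probability vector with $m$ nonzero entries has $\ell^p$ norm at least $1/m$. Hence $\rho_p=1$ whenever neighborhoods grow subexponentially, as on lattices and finite networks.

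A network is *vertex-transitive* if its automorphisms can carry any node to any other. It has *comparable degrees* if $\sup_in_i\le R\inf_in_i$ for a constant $R$. On undirected networks with comparable degrees and for $p\ge2$, $\rho_p=\sup_S\operatorname{spr}(W_S)$, the spectral radius of Kesten (1959).

## 3 Stability boundary

### 3.1 Sufficiency

Let $\mathcal F_{it}(s)$ be generated by the errors at times $t-s,\dots,t$ and at nodes reachable from $i$ in at most $s$ steps.

**Theorem 1.** *Suppose that Assumptions 1–2 hold, $p\in[1,\infty)$, and*
$$\kappa_1\rho_p+\kappa_2<1.\tag{3}$$
*There are $\delta>0$, $r>1$ and $C<\infty$, depending only on $W$, $p$ and the constants $\kappa_\ell,\lambda_\ell$, such that the following hold whenever $\sigma_p\le\delta c$.*

*(i) Model (1) has a stationary solution that is a function of current and past errors. It satisfies $\sup_i\|Y_{it}-y_i^*\|_q\le Cq\sigma_q$ for every $q\in[p,\infty)$.*

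*(ii) For the same $q$ and all $s\ge0$, $\ \sup_i\|Y_{it}-\mathbb E[Y_{it}\mid\mathcal F_{it}(s)]\|_q\le Cq\sigma_qr^{-s}$.*

*(iii) If $Y'$ solves (1) from a nonrandom initial value with $\sup_i|Y'_{i0}-y_i^*|\le\delta c$, then $\sup_i\|Y'_{it}-Y_{it}\|_p\le Ccr^{-t}$.*

No monotonicity or convexity is assumed. Part (ii) is the uniform geometric NED property that Yang, Song and Yu derive from contraction and use in their sieve theory. If $\kappa<1$, we may take $\lambda_\ell=\kappa_\ell$ and $c$ arbitrarily large, so the restriction on $\sigma_p$ disappears. We do not claim that the stationary solution is unique.

### 3.2 Necessity

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $p\in(1,\infty]$, and $\kappa_1\rho_p+\kappa_2>1$.*

*(i) Let the network be arbitrary and $p<\infty$. There is $\alpha>p$ such that, with Student $t_\alpha$ errors of any positive scale, every solution whose initial value is independent of later errors has $\sup_{i,\,t\ge0}\|Y_{it}\|_p=\infty$.*

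*(ii) If the network is vertex-transitive and $\|(\epsilon_{it})_+\|_p=\infty$, there is no stationary solution.*

*(iii) If the network is undirected with comparable degrees, $p\ge2$, and the errors are unbounded above, there is no stationary solution.*

Applying Theorem 1 with finite $p$ close to $\alpha$ from below, and Theorem 2 with $p=\alpha$, gives the boundary.

**Corollary 1.** *Suppose that Assumptions 1–3 hold, and that the errors are Student $t_\alpha$ with $\alpha\in(1,\infty]$, where $\alpha=\infty$ means Gaussian. Let the network be vertex-transitive, or let it be undirected with comparable degrees and $\alpha\ge2$. A stationary solution exists at all sufficiently small error scales if $\kappa_1\rho_\alpha+\kappa_2<1$, and at no positive scale if $\kappa_1\rho_\alpha+\kappa_2>1$.*

Table 1 shows that infinite networks with the same out-degree can tolerate very different amplification.

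*Table 1: Critical $\kappa_1$ for out-degree $d=20$ and $\kappa_2=0.4$.*

| Network | Errors | $\rho_\alpha$ | Critical $\kappa_1$ |
|---|---|---|---|
| Lattice | $\alpha>1$ | $1$ | 0.60 |
| Undirected $d$-regular tree | $\alpha\ge2$ | $2\sqrt{d-1}/d$ | 1.38 |
| Directed tree, in- and out-degree $d$ | $\alpha=4$ | $d^{-3/4}$ | 5.67 |
| Directed tree, in- and out-degree $d$ | Gaussian | $1/d$ | 12.00 |

### 3.3 Errors that are not small

For $u\ge0$, let $\bar Y_t(u)$ be the stationary solution of the scalar recursion $\bar Y_t=u+f_2(\bar Y_{t-1})+\epsilon_t$. Define $\mathcal M(u)=\mathbb Ef_1(\bar Y_t(u))$, the mean spillover sent by a node that receives the constant spillover $u$. Put $\beta=\kappa_1/(1-\kappa_2)$.

**Theorem 3.** *Suppose that Assumptions 1 and 2(i) hold, $\gamma=0$, $f_1\ge0$, and $f_1,f_2$ are convex and nondecreasing.*

*(i) If $\mathcal M(u)>u$ for all $u\ge0$, no network admits a stationary solution with finite means.*

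*(ii) Suppose that $\mathcal M(u)<u$ for some $u\ge0$, and $\sigma_p<\infty$ for some $p\in[1,\infty)$. There is $\delta>0$, not depending on the network, such that a stationary solution with finite means exists whenever $\sum_{k\ge1}\beta^k[W^k]_p\le\delta$.*

Part (i) applies to (2) when $\kappa>1$ and the errors are Gaussian with a large variance. Some bound on the errors is therefore unavoidable in Theorem 1. For $p\ge2$, the sum in (ii) tends to zero as $d\to\infty$ on both trees in Table 1. Apart from the case of tangency, the scalar map $\mathcal M$ thus decides whether these trees admit such a solution at large degree.

## 4 Crisis times on finite networks

Now let the network have $N$ nodes. If $\kappa>1$, Assumptions 1–3 hold and the errors are unbounded above, the proof of Theorem 2(iii), with $S$ the whole network, rules out stationarity. We therefore ask how long the system remains stable.

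Start (1) at $y^*$ and define the *crisis time*
$$\tau=\min\{t:\max_i(Y_{it}-y_i^*)>cN\}.$$
Let $\mathcal V$ be the infimum of $\sum_{i,t}h_{it}^2$ over deterministic error paths $h$ for which $\tau<\infty$. We use a finite-horizon version of (3) with $p=\infty$.

**Assumption 4.** *$[G^s]_\infty\le A_0\theta^s$ for $0\le s\le C_0\log\log N$, where $A_0\ge1$ and $0<\theta<1$.*

For example, suppose that all out-degrees are at least $d$, and that any two nodes are joined by at most one directed walk of each length up to this horizon. The assumption then holds with $A_0=1$ and $\theta=\kappa_1/d+\kappa_2$, provided $\theta<1$.

**Theorem 4.** *Fix $A_0$, $\theta$ and the constants $\kappa_\ell,\lambda_\ell$. There is $C_0$, and for each $\delta\in(0,1)$ there are $\sigma_0>0$ and $N_0$, with the following property. Suppose that Assumptions 1, 2 and 4 hold, $f_1,f_2$ are convex and nondecreasing, $N\ge N_0$, and the errors are $N(0,\sigma^2)$ with $0<\sigma\le\sigma_0c$. Then*
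$$\mathbb P\left\{(1-\delta)\frac{\mathcal V}{2\sigma^2}\le\log\tau\le(1+\delta)\frac{\mathcal V}{2\sigma^2}\right\}\ge1-\frac1N.$$

The formula has the Freidlin–Wentzell form, but $\sigma_0$ does not depend on $N$. At a fixed $\sigma$, the expected number of errors exceeding $c$ in each period is proportional to $N$. Theorem 4 says that all the resulting local cascades change the exponent by at most a fraction $\delta$.

On undirected networks, $\mathcal V$ has a simple interpretation. Let
$$K(u)=\min\{|S|:\kappa_1\operatorname{spr}(W_S)+\kappa_2\ge u\}$$
be the size of the smallest group that multiplies its own large shocks by at least $u$. This is a form of the inverse spectral profile (Goel et al., 2006).

**Proposition 1.** *Suppose that Assumption 2 holds, $f_1,f_2$ are convex and nondecreasing, and $\kappa_\ell=\sup f_\ell'$. Let the network be undirected with comparable degrees and $N\ge2$, and fix $0<\theta<1<\theta'\le\kappa$. Then*
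$$K(\theta)/C\le\mathcal V\le CK(\theta').$$
*Moreover, there is $A_0$ such that, for any given $C_0$, Assumption 4 holds whenever $K(\theta)\ge\max\{4,(\log N)^{C'}\}$. Given the functions, $c$, the slopes, $\theta$, $\theta'$ and $C_0$, the constants $C$, $C'$ and $A_0$ depend only on $R$ and a bound on $\sup_i|y_i^*|$.*

**Remark 1.** On a regular graph for which $W$ has second eigenvalue $\mu\ge0$, $\operatorname{spr}(W_S)\le\mu+|S|/N$. If $\kappa_1\mu+\kappa_2$ is bounded away from one from below and $\kappa>1$, then $\log\tau$ is of order $N/\sigma^2$ in the setting of Theorem 4. For random $d$-regular graphs, $\mu\to2\sqrt{d-1}/d$ (Friedman, 2008), which matches Table 1. If the network instead consists of disjoint graphs of this kind, each of size $m\ge(\log N)^C$, the order is $m/\sigma^2$. Thus density does not determine resilience.

## 5 Conclusion

For locally stable nonparametric network autoregressions with small errors, $\kappa_1\rho_p+\kappa_2<1$ is sufficient for stationarity, and it is sharp in the senses of Theorem 2. For convex models with small Gaussian errors on large dispersive networks, the cheapest destabilizing sequence of shocks determines the logarithm of the crisis time.

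We have not treated equality in (3). Crisis times under heavy tails or nonconvex functions also remain open, as does inference on $\mathcal V$ from data observed before a crisis.

## References

Acemoglu, D., Ozdaglar, A. and Tahbaz-Salehi, A. (2015), 'Systemic risk and stability in financial networks', *American Economic Review* **105**, 564–608.

Armillotta, M. and Fokianos, K. (2023), 'Nonlinear network autoregression', *The Annals of Statistics* **51**, 2526–2552.

Balogh, J., Peres, Y. and Pete, G. (2006), 'Bootstrap percolation on infinite trees and non-amenable groups', *Combinatorics, Probability and Computing* **15**, 715–730.

Barret, F., Bovier, A. and Méléard, S. (2010), 'Uniform estimates for metastable transition times in a coupled bistable system', *Electronic Journal of Probability* **15**, 323–345.

Borell, C. (1975), 'The Brunn–Minkowski inequality in Gauss space', *Inventiones Mathematicae* **30**, 207–216.

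Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005), 'Moment inequalities for functions of independent random variables', *The Annals of Probability* **33**, 514–560.

Bykhovskaya, A. and Meddahi, N. (2026), 'Generalized autoregressive multivariate models: From binary to Poisson', arXiv:2604.14394.

Debaly, Z. M. and Truquet, L. (2021), 'A note on the stability of multivariate non-linear time series with an application to time series of counts', *Statistics & Probability Letters* **179**, 109196.

Derrida, B. and Retaux, M. (2014), 'The depinning transition in presence of disorder: A toy model', *Journal of Statistical Physics* **156**, 268–290.

Durrett, R. and Liggett, T. M. (1983), 'Fixed points of the smoothing transformation', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **64**, 275–301.

Fraiman, N., Lin, T.-C. and Olvera-Cravioto, M. (2020), 'Stochastic recursions on directed random graphs', arXiv:2010.09596.

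Friedman, J. (2008), 'A proof of Alon's second eigenvalue conjecture and related problems', *Memoirs of the American Mathematical Society* **195**(910).

Goel, S., Montenegro, R. and Tetali, P. (2006), 'Mixing time bounds via the spectral profile', *Electronic Journal of Probability* **11**, 1–26.

Golubeva, K., Pan, M. and Tamuz, O. (2024), 'Asymptotic Rényi entropies of random walks on groups', *Electronic Journal of Probability* **29**.

Harris, T. E. (1960), 'A lower bound for the critical probability in a certain percolation process', *Proceedings of the Cambridge Philosophical Society* **56**, 13–20.

Johnson, W. B., Schechtman, G. and Zinn, J. (1985), 'Best constants in moment inequalities for linear combinations of independent and exchangeable random variables', *The Annals of Probability* **13**, 234–253.

Kesten, H. (1959), 'Symmetric random walks on groups', *Transactions of the American Mathematical Society* **92**, 336–354.

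Kifer, Y. (1990), 'A discrete-time version of the Wentzell–Freidlin theory', *The Annals of Probability* **18**, 1676–1692.

Löcherbach, E. and Monmarché, P. (2020), 'Metastability for systems of interacting neurons', arXiv:2004.13353.

Montanari, A. and Saberi, A. (2010), 'The spread of innovations in social networks', *Proceedings of the National Academy of Sciences* **107**, 20196–20201.

Nelson, D. B. (1990), 'Stationarity and persistence in the GARCH(1,1) model', *Econometric Theory* **6**, 318–334.

Toom, A. L. (1980), Stable and attractive trajectories in multicomponent systems, *in* 'Multicomponent Random Systems', Dekker, pp. 549–575.

Yang, Z., Song, X. and Yu, J. (n.d.), 'Nonparametric network vector autoregression', manuscript.

Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017), 'Network vector autoregression', *The Annals of Statistics* **45**, 1096–1123.

## A Some Lemmas

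We use four known inequalities.

**Fact 1** (Efron–Stein inequality; Boucheron et al., 2005, Theorem 2). *Let $S$ be a function of a finite vector $\xi$ of independent variables, and let $S^{(k)}$ be obtained by independently resampling $\xi_k$. Put $\Sigma=\sum_k\mathbb E[(S-S^{(k)})_+^2\mid\xi]$. Then $\operatorname{Var}S\le\mathbb E\Sigma$, and $\|(S-\mathbb ES)_+\|_q\le(3q\|\Sigma\|_{q/2})^{1/2}$ for $q\ge2$.*

**Fact 2** (Johnson et al., 1985). *For independent $B_k\ge0$ and $q\ge1$, $\|\sum B_k\|_q\le Cq\max\{\sum\mathbb EB_k,(\sum\mathbb EB_k^q)^{1/q}\}$, where $C$ is universal.*

**Fact 3** (Harris, 1960). *Two nondecreasing functions of countably many independent variables, one bounded and the other integrable, have nonnegative covariance.*

**Fact 4** (Borell, 1975). *If a closed set has probability at least $1/2$ under $N(0,\sigma^2I)$, the points at Euclidean distance more than $u$ from it have probability at most $e^{-u^2/(2\sigma^2)}$.*

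**Lemma 1.** *(i) $\limsup_s[G^s]_p^{1/s}=\kappa_1\rho_p+\kappa_2$.*

*(ii) For $1<p<q\le\infty$, $\ \rho_q\le\rho_p\le\rho_q^{(1-1/p)/(1-1/q)}$.*

*(iii) On an undirected network with comparable degrees, $\rho_p=\sup_S\operatorname{spr}(W_S)$ for $p\ge2$.*

*Proof.* (i) The upper bound follows from the binomial expansion of $G^s$. Conversely, suppose that $z>0$ and $\sum_sz^s[G^s]_p<\infty$. Then $z\kappa_2<1$, and for every $k$,
$$\sum_sz^sG^s\ge(z\kappa_1)^k(1-z\kappa_2)^{-k-1}W^k$$
entrywise. Taking norms and $k$th roots gives $z(\kappa_1\rho_p+\kappa_2)\le1$.

(ii) Use Hölder's inequality and $[W^k]_1=1$.

(iii) The matrix $W$ is nonnegative and self-adjoint for the norm
$$|x|_*^2=\sum_in_ix_i^2/\inf_jn_j,\qquad |x|_2\le|x|_*\le\sqrt R\,|x|_2.\tag{A.1}$$
Its operator norm is therefore $\varrho=\sup_S\operatorname{spr}(W_S)$. The claim follows from $\operatorname{spr}(W_S)^k/|S|\le[W^k]_\infty\le[W^k]_2\le\sqrt R\varrho^k$. □

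Let $\Delta_t=(Y_{it}-y_i^*)_i$ and $\mathcal E_t=(\epsilon_{it})_i$. With functions applied entrywise, define
$$\Phi(x)=W[f_1(y^*+x)-f_1(y^*)]+f_2(y^*+x)-f_2(y^*).$$
A *$\Phi$-path with input $e$* is a sequence satisfying $x_t=\Phi(x_{t-1})+e_t$. Thus $\Delta$ is a $\Phi$-path with input $\mathcal E$. For $x\ge0$, put
$$\psi_\ell(x)=\lambda_\ell x+(\kappa_\ell-\lambda_\ell)(x-c)_+,\qquad\Psi(x)=W\psi_1(x)+\psi_2(x).$$
Each coordinate of $\Psi$ is convex and nondecreasing. We define $r\Psi$-paths in the same way. The next lemma is a version of Kantorovich's majorant principle.

**Lemma 2.** *Let Assumption 2 hold and $r\ge1$. Let $x,x'$ be $\Phi$-paths with input $e$, and let $X,X'$ be $r\Psi$-paths with input $\xi\ge|e|$. If $x_0=X_0=0$ and $|x_0'|\le X_0'$, then*
$$|x_t|\le X_t,\qquad|x_t'|\le X_t',\qquad|x_t'-x_t|\le r^{-t}(X_t'-X_t).$$

*Proof.* We have $|f_\ell'(y_i^*+z)|\le\psi_\ell'(|z|)$ for almost every $z$, and $\psi_\ell'$ is nondecreasing. Hence $|x|\le X$ and $|x'-x|\le D$ imply $|\Phi(x)|\le\Psi(X)$ and $|\Phi(x')-\Phi(x)|\le\Psi(X+D)-\Psi(X)$. The first two claims follow by induction. If the third holds at time $t$, convexity gives
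$$|x'_{t+1}-x_{t+1}|\le r^{-t}[\Psi(X_t')-\Psi(X_t)]=r^{-t-1}(X'_{t+1}-X_{t+1}).\qquad\square$$

**Lemma 3.** *Let $\xi_1,\dots,\xi_m\ge0$ be independent. Let $F:\mathbb R_+^m\to\mathbb R_+$ be convex, nondecreasing and $g_k$-Lipschitz in coordinate $k$. For $a_k\in[1,2]$ and $\mu_k\in(0,1]$, put $\check F=F((a_k\xi_k)_k)$ and $\hat F=F(((a_k+\mu_k)\xi_k)_k)$. Suppose that $q\ge1$, $v>0$ and*
$$\sum_kg_k^q(v\mu_k)^{1-q}\,\mathbb E\xi_k^q\le v.\tag{A.2}$$
*Then, with $C$ universal,*
$$\mathbb E(\check F-\mathbb E\hat F)_+\le3v,\qquad\|\check F\|_q\le\mathbb E\hat F+(24qv\|\hat F\|_q)^{1/2}+Cqv.$$

*Proof.* Let $\tilde\xi_k=\xi_k1\{g_k\xi_k\le v\mu_k\}$, $B_k=g_k(\xi_k-\tilde\xi_k)$ and $B=\sum_kB_k$. By (A.2), $\mathbb EB\le v$ and $\sum_k\mathbb EB_k^q\le v^q$. Fact 2 gives $\|B\|_q\le Cqv$.

Let $S$ and $S'$ be $\check F$ and $\hat F$ with $\tilde\xi$ in place of $\xi$. Then $\check F\le S+2B$ and $0\le S\le S'\le\hat F$. Extend $F$ to $\mathbb R^m$ by $F(x_+)$, and take a subgradient $d$ at $(a_k\tilde\xi_k)_k$. It satisfies $0\le d_k\le g_k$. Resampling coordinate $k$ lowers $S$ by at most $2d_k\tilde\xi_k$, and $d_k\tilde\xi_k\le v\mu_k$. Therefore
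$$\Sigma\le4\sum_kd_k^2\tilde\xi_k^2\le4v\sum_k\mu_kd_k\tilde\xi_k\le4v(S'-S),\tag{A.3}$$
where the last step uses convexity.

Put $h=\mathbb ES'-\mathbb ES$. Fact 1 gives $\operatorname{Var}S\le4vh$. If $h>0$, the inequality $(x-h)_+\le x^2/(4h)$ yields $\mathbb E(S-\mathbb ES')_+\le v$. If $h=0$, then $S$ is constant and the same bound holds. Adding $2\mathbb EB$ proves the first claim.

Fact 1 with exponent $2q$, together with (A.3), gives $\|(S-\mathbb ES)_+\|_q\le(24qv\|\hat F\|_q)^{1/2}$. The second claim follows. □

**Lemma 4.** *Let $p\in[1,\infty)$, $r\ge1$, $r\lambda<1$ and $1\le H\le\infty$. Suppose that $\Theta=\sum_{0\le s<H}r^s[G^s]_p<\infty$. Let $X$ be the $r\Psi$-path from $X_0=0$ with independent inputs $\xi_{it}\ge0$, and put $v_q=\Theta\sup_{i,t}\|\xi_{it}\|_q$. If*
$$(3r\kappa+2)v_p\le(1-r\lambda)c,\tag{A.4}$$
*then $\|X_{it}\|_q\le Cqv_q$ for all $i$, $t\le H$ and $q\ge p$. The constant $C$ depends only on $r\kappa$ and $r\lambda$.*

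*Proof.* We may assume $0<v_q<\infty$. Put $\mu_s=r^s[G^s]_p/\Theta$ and $\bar\mu_s=\sum_{s\le k<H}\mu_k$, so that $\bar\mu_0=1$.

Let $\hat X_t$ be the state at time $t$ when each input $\xi_{j,t-s}$ is multiplied by $1+\bar\mu_s$. Let $\check X_t$ be the state when it is multiplied by $1+\bar\mu_{s+1}$. Then $X_t\le\check X_t\le\hat X_t$. Since every lag increases by one as time advances,
$$\hat X_{t+1}=r\Psi(\check X_t)+2\xi_{t+1}.\tag{A.5}$$

The state $X_{it}$ is a nonnegative, convex and nondecreasing function of finitely many inputs. Its Lipschitz constant in $\xi_{j,t-s}$ is at most $r^s(G^s)_{ij}$. Since $[G^s]_q\le[G^s]_p$, the left side of (A.2) with $v=v_q$ is at most
$$\sum_s(\Theta\mu_s)^q(v_q\mu_s)^{1-q}(v_q/\Theta)^q\le v_q.$$
Hence Lemma 3 applies to $\check X_{it}$ and $\hat X_{it}$.

Let $m_t=\sup_i\mathbb E\hat X_{it}$ and $m=(3r\kappa+2)v_p/(1-r\lambda)\le c$. If $m_t\le m$, Lemma 3 gives $\mathbb E(\check X_{it}-c)_+\le3v_p$. Then (A.5) gives
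$$m_{t+1}\le r\lambda m+3r\kappa v_p+2v_p=m.$$
Thus $m_t\le m$ for all $t\le H$.

Finally, let $M_t=\sup_i\|\hat X_{it}\|_q$. By (A.5) and the second bound in Lemma 3,
$$M_{t+1}\le r\kappa\{m+(24qv_qM_t)^{1/2}+Cqv_q\}+2v_q\le\tfrac12M_t+Cqv_q.$$
Since $M_0=0$, the result follows. □

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

Choose $r>1$ with $r\lambda<1$ and $r(\kappa_1\rho_p+\kappa_2)<1$. By Lemma 1, $\Theta$ is finite for $H=\infty$. Set $\delta=(1-r\lambda)/\{(3r\kappa+2)\Theta\}$, so that (A.4) holds.

Let $\Delta_t^{(n)}$ be the value at time $t$ of the $\Phi$-path with input $\mathcal E$, started from zero at time $t-n$. Define $X_t^{(n)}$ likewise from $r\Psi$ and $|\mathcal E|$. As $n$ grows, $X_t^{(n)}$ increases to a limit $X_t^{(\infty)}$, and Lemma 4 gives $\|X_{it}^{(\infty)}\|_q\le Cq\sigma_q$. By Lemma 2,
$$|\Delta_t^{(n)}|\le X_t^{(\infty)},\qquad|\Delta_t^{(n+k)}-\Delta_t^{(n)}|\le r^{-n}X_t^{(\infty)}.$$
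Hence $\Delta_t^{(n)}$ converges almost surely in each coordinate. The limit is a time-invariant function of current and past errors. It solves the recursion because each coordinate of $\Phi$ is a continuous function of finitely many arguments. This proves (i).

The variable $\Delta_{it}^{(s)}$ is $\mathcal F_{it}(s)$-measurable. The norm in (ii) is therefore at most $2\|\Delta_{it}-\Delta_{it}^{(s)}\|_q\le Cq\sigma_qr^{-s}$.

For (iii), let $X'$ be the $r\Psi$-path from $X_0'=\delta c\mathbf 1$ with input $|\mathcal E|$. Regarding $X_0'$ as an input at time zero, Lemma 4 gives $\|X_{it}'\|_p\le Cc$. Lemma 2 gives $|Y'_{it}-y_i^*-\Delta_{it}^{(t)}|\le r^{-t}X_{it}'$. The triangle inequality completes the proof. □

### B.2 Proof of Theorem 2

Note that $\kappa>1$. Since $y^*$ is bounded, Assumption 3 gives, after enlarging $b$,
$$\Delta_t\ge\kappa_1W(\Delta_{t-1})_++\kappa_2\Delta_{t-1}-b+\mathcal E_t\ge G\Delta_{t-1}-b+\mathcal E_t.\tag{B.1}$$

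(i) By Lemma 1(ii), we can choose $\alpha>p$ with $(\kappa_1\rho_\alpha+\kappa_2)^\alpha>\kappa^{\alpha-p}$. We may assume $\sup_i\|\Delta_{i0}\|_p<\infty$. Iterating (B.1),
$$\Delta_{i,s+1}\ge S+(G^{s+1}\Delta_0)_i-b\sum_{k=0}^s\kappa^k,\qquad S=\sum_{k=0}^s(G^k\mathcal E_{s+1-k})_i.$$
Put $x=C\kappa^s$, with $C\ge1$ large. By Markov's inequality, the terms after $S$ sum to at least $-x$ with probability at least $1/2$. They are independent of $S$.

Lévy's inequality for independent symmetric variables gives
$$\mathbb P(S>2x)\ge\tfrac14\mathbb P\Big(\max_j(G^s)_{ij}|\epsilon_{j1}|>2x\Big)\ge c_0x^{-\alpha}\sum_j(G^s)_{ij}^\alpha$$
for some $c_0>0$. The last step uses the Student tail and $\sum_j(G^s)_{ij}\le x$. Therefore
$$\sup_i\mathbb E|\Delta_{i,s+1}|^p\ge\tfrac12c_0x^{p-\alpha}[G^s]_\alpha^\alpha,$$
which is unbounded in $s$ by Lemma 1(i).

(ii) Suppose that $\Delta$ is stationary. Define
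$$V_t=\sum_{k\ge0}\kappa_2^k(\mathcal E_{t-k}-b),\qquad\mathcal K(x)_t=\kappa_1\sum_{k\ge0}\kappa_2^kW(x_{t-1-k})_+.$$
Iterate the first inequality in (B.1) through its momentum term. Since $\kappa_2^n\Delta_{i,t-n}\to0$ in probability,
$$\Delta\ge V+\mathcal K(\Delta)\ge V.\tag{B.2}$$

Put $U^0=0$ and $U^{n+1}=\mathcal K(V+U^n)$. These fields increase in $n$ and are bounded by $\Delta-V$. Their limit $U$ is finite, is a nondecreasing function of the errors, and satisfies $U=\mathcal K(V+U)$. By transitivity, all $U_{it}$ have the same distribution. Moreover,
$$U_t\ge GU_{t-1}+\kappa_1WV_{t-1},\qquad U_t\ge\kappa_1W(V_{t-1})_+.\tag{B.3}$$

We first show that $\mathbb EU_{it}<\infty$. Let $g(M)=\mathbb E\min(U_{it},M)$. The rows of $G$ sum to $\kappa$ and $V$ is integrable, so (B.3) gives $g(\kappa M)\ge\kappa g(M)-C$. If $g(M)>C/(\kappa-1)$ for some $M$, then $g(\kappa^nM)/\kappa^n$ stays bounded away from zero. This contradicts $g(M)/M\to0$, which holds because $U_{it}$ is finite. Hence $g$ is bounded.

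Next, use Lemma 1 to choose $L$ with $[G^L]_p\ge16$. By transitivity, every row has this norm. Fix $i$ and put $h_j=(G^L)_{ij}/2$. Iterating (B.3) gives
$$U_{it}\ge2Q+D,\qquad Q=\sum_jh_jU_{j,t-L},$$
where $D$ is finite and nondecreasing in the errors. Choose $b_0>0$ with $\mathbb P(D\ge-b_0)\ge1/2$.

For finite $q\in(1,p]$ and $M>0$, let $\phi(x)=\min(x_+^q,M^{q-1}x_+)$. Then $\mathbb E\phi(U_{it})<\infty$. On $[0,\infty)$, $\phi$ is superadditive and satisfies
$$\phi(hx)\ge\min(h^q,h)\phi(x),\qquad\phi(2x-b_0)\ge\phi(x)-b_0^q.$$
The vector $(h_j)$ has $\ell^q$ norm at least 8. Either its entries above one or its remaining entries have norm at least 4, so $\sum_j\min(h_j^q,h_j)\ge4$. Fact 3 now gives
$$\mathbb E\phi(U_{it})\ge\tfrac12\mathbb E\phi(2Q-b_0)\ge2\,\mathbb E\phi(U_{it})-\tfrac12b_0^q.$$
Letting $M\to\infty$ yields $\|U_{it}\|_q\le b_0$. Hence $\|U_{it}\|_p\le b_0$, also when $p=\infty$.

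However, $V_{jt}$ is $\epsilon_{jt}$ plus an independent finite variable, so $\|(V_{jt})_+\|_p=\infty$. This contradicts the second inequality in (B.3).

(iii) By Lemma 1(iii), some finite $S$ has $\vartheta=\operatorname{spr}(G_S)>1$. Let $\pi$ be a nonnegative left eigenvector for $\vartheta$, with entries summing to one, extended by zero outside $S$. For a stationary solution, (B.1) and (B.2) give
$$\pi^\top\Delta_t\ge\vartheta\,\pi^\top\Delta_{t-1}-b+\pi^\top\mathcal E_t,\qquad\pi^\top\Delta_0\ge\pi^\top V_0.$$
Consequently,
$$\liminf_t\vartheta^{-t}\pi^\top\Delta_t\ge\pi^\top V_0+\sum_{k\ge1}\vartheta^{-k}(\pi^\top\mathcal E_k-b).$$
The right side is positive with positive probability, because $\pi^\top\mathcal E_1$ is unbounded above and independent of the other terms. Thus $\pi^\top\Delta_t\to\infty$ with positive probability, which contradicts stationarity. □

### B.3 Proof of Theorem 3

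For a scalar sequence $x$ with $\sum_k\kappa_2^k|x_{t-k}|<\infty$, let $y_t(x)$ solve $y_t=f_2(y_{t-1})+x_t$ from the remote past. Put $Q_t(x)=f_1(y_t(x))$. This function is nondecreasing and $\kappa_1\kappa_2^k$-Lipschitz in $x_{t-k}$. Define
$$J^0=0,\qquad J^{n+1}_{it}=\sum_jw_{ij}Q_{t-1}(J_j^n+\epsilon_j),$$
where $J_j^n$ and $\epsilon_j$ denote the sequences at node $j$.

The fields $J^n$ are stationary, increase in $n$, and are nondecreasing in the errors. By induction, they are dominated by the network term $\sum_jw_{ij}f_1(Y_{j,t-1})$ of any stationary solution with finite means. Conversely, if their means are bounded, their limit $J$ gives such a solution through $Y_{it}=y_t(J_i+\epsilon_i)$.

(i) Convexity gives
$$Q_t(x')\ge Q_t(x)+\sum_{k\ge0}d_k(x)(x'_{t-k}-x_{t-k}),\qquad d_k(x)=f_1'(y_t(x))\prod_{l=1}^kf_2'(y_{t-l}(x)),$$
with right derivatives. Each $d_k$ is nondecreasing and bounded by $\kappa_1\kappa_2^k$. Take $x'=J_j^n+\epsilon_j$ and $x=\mathbb EJ_{jt}^n+\epsilon_j$. By Fact 3, the sum has nonnegative expectation. Hence
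$$\inf_i\mathbb EJ_{it}^{n+1}\ge\mathcal M\big(\inf_i\mathbb EJ_{it}^n\big).$$
Since $\mathcal M$ is continuous and $\mathcal M(u)>u$ everywhere, these means diverge.

(ii) Put $\xi_{it}=(\epsilon_{it}+M)_+$. By the Lipschitz property of $Q_t$, we can choose first $M$ large and then $\nu\in(0,1]$ small so that $\|\xi_{it}\|_p>0$ and
$$\tilde m:=\mathbb EQ_t(u+(1+\nu)\xi_i-M)<u.$$
Let $\underline y$ solve $\underline y=f_2(\underline y)-M$. Run (1) from $\underline y\mathbf 1$ at time zero with errors $\xi-M$.

The network term at $(i,t)$ is nonnegative, convex and nondecreasing in $\xi$. Its Lipschitz constant in $\xi_{j,t-s}$, $s\ge1$, is at most $(\kappa_1WG^{s-1})_{ij}$. By the binomial expansion,
$$\Theta':=\sum_{s\ge1}[\kappa_1WG^{s-1}]_p\le\sum_{k\ge1}\beta^k[W^k]_p\le\delta.$$

Put $\mu_s=\nu[\kappa_1WG^{s-1}]_p/\Theta'$, $\bar\mu_s=\sum_{k\ge s}\mu_k$ and $v=\Theta'\|\xi_{it}\|_p/\nu$. Let $\hat J_{it}$ and $\check J_{it}$ be the network terms when $\xi_{j,t-s}$ is multiplied by $1+\bar\mu_s$ and by $1+\bar\mu_{s+1}$, respectively. The left side of (A.2) with $q=p$ is at most $\nu v$, so
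$$\mathbb E(\check J_{it}-\mathbb E\hat J_{it})_+\le3v.$$

In the path defining $\hat J_{t+1}$, all multipliers are at most $1+\nu$, and the network term at any time $t'\le t$ is at most $\check J_{t'}$. Also $\underline y\le y_0(u+(1+\nu)\xi_j-M)$. Thus, if $\sup_i\mathbb E\hat J_{it'}\le u$ for $1\le t'\le t$,
$$\mathbb E\hat J_{i,t+1}\le\tilde m+\kappa_1\sum_{k<t}\kappa_2^k\sup_j\mathbb E(\check J_{j,t-k}-u)_+\le\tilde m+3\beta v.$$
For small $\delta$ this is at most $u$. By induction, the means are at most $u$ at all times.

Now set all multipliers to one and move the starting time to $-\infty$. One step from $\underline y\mathbf 1$ cannot lower the state, so the paths increase to a stationary solution with errors $\xi-M\ge\epsilon$. Its network term has mean at most $u$ and dominates every $J^n$. The means of $J^n$ are therefore bounded. □

### B.4 Proof of Theorem 4

Rescale so that $c=1$. Each coordinate of $\Phi$ is convex and nondecreasing, and
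$$\Phi(0)=0,\qquad\Phi(\mathbf 1)\le\lambda\mathbf 1,\qquad\Phi(-x\mathbf 1)\ge-\lambda x\mathbf 1\quad(x\ge0).\tag{B.4}$$
The last inequality holds because the slopes of $f_\ell$ to the left of $y_i^*$ are at most $\lambda_\ell$. Put $B=2N/(1-\lambda)$. By (B.4), a path from zero stays at or below 1 if its inputs are at most $1-\lambda$. It stays at or above $-B$ if its inputs are at least $-2N$.

Choose finite $p\ge2$ and $r>1$ with
$$r\lambda<1,\qquad r\theta<1,\qquad r\theta^{1-1/p}\kappa^{1/p}<1.$$
Let $L=\lceil3\log\log N/\log r\rceil$ and $C_0=7/\log r$, so that $2L\le C_0\log\log N$ for large $N$. Since $[G^s]_p\le[G^s]_\infty^{1-1/p}\kappa^{s/p}$, Assumption 4 bounds the sum $\Theta$ of Lemma 4, with $H=2L$, uniformly in $N$.

Fix $0<\zeta\le(1-r\lambda)/2$ so small that (A.4) holds for inputs of $L^p$ norm at most $3\zeta\sqrt p$. Put $\eta=\delta/20$ and $n=\lceil2B/(\eta\zeta)\rceil=O(N)$, and assume $\sigma\le\eta\zeta$.

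Let $\mathcal C$ be the set of inputs of length $2n$ that cause no crisis when the path starts from zero. This set is closed and convex. It contains $\zeta\mathbf 1$ and the centered ball of radius $\sqrt{\mathcal V}$. The *$k$th window* of an input is its restriction to times $kn+1,\dots,(k+2)n$.

*Step 1: reduction to windows.* Suppose that $e\ge-2N$ up to time $(m+2)n$, and that windows $0,\dots,m$ of $e+\eta\zeta$ lie in $\mathcal C$. We claim that $e$ causes no crisis by time $(m+2)n$.

Let $x$ be the path from zero with input $e$. Let $x^k$ start from zero at time $kn$, with input $e+\eta\zeta$. For $k\le m$, $x^k$ stays in $[-B,N]$ for $2n$ periods. Clearly $x\le x^0$. Suppose that $x_{kn}\le x_{kn}^{k-1}$ for some $1\le k\le m$. Then
$$x_{kn+t}\le(1-t/n)\,x_{kn+t}^{k-1}+(t/n)\,x_{kn+t}^k,\qquad0\le t\le n.$$
Indeed, convexity and monotonicity carry this inequality forward one period with unchanged weights and a margin of $\eta\zeta$. Changing the weights by $1/n$ costs at most $2B/n\le\eta\zeta$.

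At $t=n$ we obtain $x_{(k+1)n}\le x^k_{(k+1)n}$, and hence $x\le x^k$ from then on. Induction on $k$ proves the claim.

*Step 2: a bound for one window.* We show that, for large $N$,
$$\mathbb P\big\{(\mathcal E_t/\eta+\zeta)_{t\le2n}\in\mathcal C\big\}\ge\tfrac12,\qquad\mathcal V\ge\log N.\tag{B.5}$$

Let $x$ be the $\Phi$-path from zero with input $e$. Let $X^k$ be the $r\Psi$-path started from zero at time $kL$, with input $|e|+\zeta$. Suppose that
$$X_t^k\le\zeta r^L\quad\text{for }kL\le t\le(k+2)L,\ \ 0\le k\le m.\tag{B.6}$$
We claim that $|x_t|\le\zeta r^L$ up to time $(m+2)L$. This rules out a crisis in that period, since $\zeta r^L\le N$ for large $N$.

We have $|x|\le X^0$. Suppose that $|x_{kL}|\le X^{k-1}_{kL}$ for some $1\le k\le m$. Let $\tilde x$ be the $\Phi$-path with input $e$ restarted from zero at time $kL$. At time $t=(k+1)L$, Lemma 2 gives
$$|x_t-\tilde x_t|\le r^{-L}X_t^{k-1}\le\zeta,\qquad|\tilde x_t|\le\Psi(X^k_{t-1})+|e_t|\le X_t^k-\zeta.$$
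Thus $|x|\le X^k$ from that time on, and the claim follows by induction.

Take $e=\mathcal E/\eta+\zeta$. The inputs of $X^k$ have $L^q$ norm at most $3\zeta\sqrt q$, so Lemma 4 gives $\|X^k_{it}\|_q\le C\zeta q^{3/2}$ for the times in (B.6). Take $q=4\log N$ and recall that $r^L\ge(\log N)^3$. Markov's inequality gives $\mathbb P(X_{it}^k>\zeta r^L)\le N^{-4}$ for large $N$. Covering $2n$ periods involves $O(N^2)$ triples $(k,i,t)$, which proves the first part of (B.5).

Next take a deterministic $e$ with $|e|_2^2\le\log N$. Entrywise, $|e|+\zeta\le2\zeta+e^2/(4\zeta)$. The constant input $2\zeta$ keeps an $r\Psi$-path from zero at or below 1. Over $2L$ periods the remaining input adds at most $A_0\log N/(4\zeta)$, because $r^s[G^s]_\infty\le A_0$. Hence (B.6) holds for every $m$ when $N$ is large. This proves the second part.

Put $\Lambda=\mathcal V/(2\sigma^2)$. A single error above $N$ at time 1 causes a crisis, so $\mathcal V\le N^2$. We therefore have
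$$\Lambda\ge\frac{\log N}{2\sigma^2},\qquad\mathbb P(\epsilon_{it}<-2N)\le e^{-4\Lambda}.\tag{B.7}$$

*Step 3: lower bound on $\tau$.* By (B.5) and Fact 4, a window of errors can, with probability at least $1-e^{-(1-\eta)^2\Lambda}$, be written as $e'+h$ with
$$e'/\eta+\zeta\in\mathcal C,\qquad|h|_2\le(1-\eta)\sqrt{\mathcal V}.$$
In that case, convexity gives
$$e'+h+\eta\zeta=\eta\,(e'/\eta+\zeta)+(1-\eta)\,\frac h{1-\eta}\in\mathcal C.$$
Step 1 and a union bound yield
$$\mathbb P(\tau\le T)\le(T+1)e^{-(1-\eta)^2\Lambda}+N(T+2n)e^{-4\Lambda}.$$
Take $T=e^{(1-\delta)\Lambda}$. By (B.7), the right side is at most $1/(2N)$ when $\sigma_0$ is small and $N_0$ is large.

*Step 4: upper bound on $\tau$.* Choose an input $h$ that causes a crisis and has $|h|_2\le(1+\eta)\sqrt{\mathcal V}\le2N$. By Step 1, one of its windows $h^\circ$ satisfies $h^\circ+\eta\zeta\notin\mathcal C$. Since $\zeta\mathbf 1\in\mathcal C$, convexity implies $h^\circ/(1-\eta)\notin\mathcal C$.

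Precede $h^\circ/(1-\eta)$ by $n-1$ zero inputs and one input $\lambda^nB\mathbf 1$. By (B.4), these $n$ steps carry $-B\mathbf 1$ to a nonnegative state. The resulting input $h'$ has length $3n$ and causes a crisis from $-B\mathbf 1$. For large $N$, $|h'|_2\le(1+4\eta)\sqrt{\mathcal V}$.

The inputs of length $3n$ that cause no crisis from $-B\mathbf 1$ form a convex set that omits $h'$. Its complement contains an open half-space with $h'$ on its boundary. For large $\Lambda$, that complement has probability at least
$$\mathbb P\{N(0,1)>|h'|_2/\sigma\}\ge e^{-(1+5\eta)^2\Lambda}.$$

As long as all errors are at least $-2N$, the state is at least $-B\mathbf 1$. By monotonicity, any block of errors in the complement then causes a crisis. Disjoint blocks are independent, so
$$\mathbb P(\tau>T)\le\exp\big\{-\lfloor T/(3n)\rfloor e^{-(1+5\eta)^2\Lambda}\big\}+NTe^{-4\Lambda}.$$
Take $T=e^{(1+\delta)\Lambda}$ and note that $(1+5\eta)^2\le1+0.6\delta$. By (B.7), the right side is at most $1/(2N)$ when $\sigma_0$ is small and $N_0$ is large. Together with Step 3, this proves the theorem. □

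### B.5 Proof of Proposition 1

Rescale so that $c=1$.

For the upper bound, choose $S$ of size $K(\theta')$ with $\operatorname{spr}(G_S)\ge\theta'$. There is a probability vector $\pi$ supported on $S$ with $\pi^\top G\ge\theta'\pi^\top$. Since $f_\ell'(y)\to\kappa_\ell$ as $y\to\infty$, there is $b\ge0$ such that $\Phi(x)\ge Gx/\sqrt{\theta'}-b$ for $x\ge0$.

Apply a single shock of size $a=1+b/(\sqrt{\theta'}-1)$ to every node of $S$. The path stays nonnegative and satisfies $\pi^\top x_{t+1}\ge\sqrt{\theta'}\,\pi^\top x_t-b$, so it diverges. Hence $\mathcal V\le a^2K(\theta')$.

For the lower bound, write $K=K(\theta)$. Since $\mathcal V\ge(1-\lambda)^2$ by (B.4), we may assume $K\ge4$. We claim that for each $z\ge0$ there is $z'\ge0$ with
$$Gz\le z'+4\kappa|z|_*/\sqrt K,\qquad|z'|_*\le\theta|z|_*,\tag{B.8}$$
where $|\cdot|_*$ is defined in (A.1).

Let $k=\lfloor(K-1)/2\rfloor\ge K/4$. Let $S$ index the $k$ largest entries of $z$, and let $z_S$ be the restriction of $z$ to $S$, extended by zero. Let $S'$ index the $k$ largest entries of $Gz_S$, and put $z'=(Gz_S)_{S'}$. Entries of $z$ outside $S$ are at most $|z|_*/\sqrt k$. Entries of $Gz_S$ outside $S'$ are at most $\kappa|z|_*/\sqrt k$. This gives the first inequality in (B.8). The second holds because $G$ is self-adjoint and $|S\cup S'|<K$.

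Put $\varrho=(1-\lambda)\sqrt K/(4\kappa)$, and consider an input with $|h|_2\le(1-\theta)\varrho/\sqrt R$. Suppose that $x_t\le1+z$, where $z\ge0$ and $|z|_*\le\varrho$. By (B.4) and (B.8),
$$x_{t+1}\le\lambda+Gz+|h_{t+1}|\le1+z'+|h_{t+1}|.$$
The vector $z'+|h_{t+1}|$ again has norm at most $\varrho$. Thus $x_t\le1+\varrho\le N$ for all $t$, and $\mathcal V\ge(1-\theta)^2\varrho^2/R$.

Finally, iterating (B.8) from a coordinate vector gives
$$[G^s]_\infty\le\sqrt R\,\theta^s+\frac{4\sqrt R\,\kappa^s}{(1-\theta/\kappa)\sqrt K}.$$
With $A_0=\sqrt R\{1+4/(1-\theta/\kappa)\}$, this is at most $A_0\theta^s$ whenever $(\kappa/\theta)^s\le\sqrt K$. That range includes all $s\le C_0\log\log N$ if $K\ge(\log N)^{2C_0\log(\kappa/\theta)}$. □
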